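\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\lP}{\underline{\mathsf{P}}}
\newcommand{\uP}{\overline{\mathsf{P}}}
\newcommand{\lQ}{\underline{\mathsf{Q}}}
\newcommand{\uQ}{\overline{\mathsf{Q}}}
\newcommand{\lPi}{\underline{\Pi}}
\newcommand{\uPi}{\overline{\Pi}}
\newcommand{\uG}{\overline{\Gamma}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\od}{\operatorname{odds}}

\title{Invulnerability beyond generalized Bayes and the price of the behavioral--statistical balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An inferential model (IM) is invulnerable if no scrutinizer can profit, on average, by betting against a fixed hypothesis whenever the IM supports it. Martin showed that IMs no more precise than generalized Bayes, which is often vacuous, are invulnerable, and he left open whether there are others. I show that any valid IM becomes invulnerable after {\em anchoring}: a fixed set of positive lower prior probability is kept plausible and the remaining odds are rescaled. Anchoring preserves strong validity and possibilistic form. For consistent IMs and a broad class of partial priors it is asymptotically optimal, which gives a necessary and sufficient condition for the precision attainable under invulnerability. In the normal mean problem, the best possible contraction rate is found together with its constant.
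\end{abstract}

\section{Introduction}

A report of uncertainty is useful to others only if it can survive a challenge. One kind of challenger counts how often the method behind the report misleads. Another reads the reported numbers as prices and bets against them. How much information must a statistician give up to withstand both?

\citet{martin2023} made this question precise using the hierarchy of bettors in \citet{fisher1957}. A scrutinizer fixes a hypothesis and a price, and sells the statistician a bet on that hypothesis whenever the statistician's inferential model (IM) finds the price favorable. The IM is {\em invulnerable} if no such scheme gives the statistician a negative lower expected payoff. Martin's Propositions~1 and~3 state that
\begin{equation}\label{eq:chain}
\{\text{no more precise than generalized Bayes}\}\subseteq\{\text{invulnerable}\}\subseteq\{\text{valid}\},
\end{equation}
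where validity is a frequentist error bound. The first inclusion is his only source of invulnerable IMs, and in his own example it yields only the vacuous one. He left two questions open.
\begin{itemize}
\item Are there other invulnerable IMs?
\item Can an informative, strongly valid, possibilistic IM be invulnerable?
\end{itemize}
As a compromise he proposed dropping invulnerability and seeking validity alone, through Dempster's rule. A recent revision \citep{martin2026} changes the definition instead: the scrutinizer may choose the hypothesis after seeing the data, but must always bet. It shows that strong validity implies the modified property and conjectures the converse. I know of no subsequent progress on the original property.

My main claim is that invulnerability can be kept, at a price that can be computed. After the setup in Section~\ref{S:setup}, Proposition~\ref{p:anchor} turns any valid IM into an invulnerable one, in finite samples and under any coherent model. It contains the first inclusion in \eqref{eq:chain} as a special case and answers both questions affirmatively. From a strongly valid input it gives a property stronger than both of Martin's definitions.

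Section~\ref{S:valid} sharpens the second inclusion, and shows that the 2026 conjecture is false in general but true asymptotically under consistency. The two directions meet in Proposition~\ref{p:char}. For IMs that are consistent outside a set $K$ of lower prior probability $\lambda$, invulnerability is asymptotically attainable exactly when the non-coverage probability outside $K$, at each level $\alpha$, is at most $\lambda\alpha/(1-\alpha)$. Proposition~\ref{p:rate} lets $K$ shrink and finds the exact contraction rate in a problem where generalized Bayes does not contract. Finally, Proposition~\ref{p:dempster} shows that the proposed Dempster's rule IM is not valid, and finds its worst-case error rate.

Several ingredients have precedents. Betting against confidence statements on selected data goes back to \citet{buehler1959} and \citet{robinson1979}, and \citet{muller2016} construct bet-proof confidence sets. The scrutinizer in that literature must profit whatever the parameter value, whereas here one compatible prior is enough. Bounding an error probability conditional on rejection, by comparing false with true rejections, is the idea behind the $q$-value of \citet{storey2003}. Confidence sets that always contain a preferred point appear, for a different purpose, in \citet{pratt1961}. What is added here is a single coherent IM that controls these conditional errors for all hypotheses and all compatible priors, together with matching converses.

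\section{Problem setup}\label{S:setup}

\subsection{Model formulation}

The data $Y\in\YY$ and the unknown $\Theta\in\TT$ are described by a coherent lower prevision $\lP$ on the bounded functions on $\YY\times\TT$, with conjugate $\uP(f)=-\lP(-f)$. Thus $\lP$ is a lower envelope of finitely additive expectations. In particular it is monotone, positively homogeneous and superadditive \citep{walley1991}. Its $\Theta$-marginal, the prior, is written $(\lQ,\uQ)$.

Section~\ref{S:inv} needs nothing more. From Section~\ref{S:valid} on, I assume a precise sampling model and a Choquet prior.
\begin{itemize}
\item[C1.] $\uP(f)=\uQ\{\theta\mapsto\prob_\theta f(\cdot,\theta)\}$, where $\prob_\theta$ is the distribution of $Y$ given $\Theta=\theta$, and $\uQ$ is the Choquet integral of a 2-alternating upper probability.
\end{itemize}
Each $\prob_\theta$ is extended, if necessary, to a finitely additive probability on all subsets of $\YY$. I use two standard facts about Choquet integrals \citep{denneberg1994}. First, $\uQ(h)=\int_0^1\uQ(h>v)\,dv$ for $0\le h\le1$. Second, $\lQ$ and $\uQ$ are additive on comonotone pairs of functions. Condition C1 covers belief function priors, including the possibility measures $\uQ(A)=\sup_{\theta\in A}q(\theta)$ with contour $q$.

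\subsection{Statistical inference}

An IM assigns to each $y$ a coherent upper probability $\uPi_y$ on the subsets of $\TT$, that is, an upper envelope of finitely additive probabilities. Its lower probability is $\lPi_y(H)=1-\uPi_y(H^c)$ and its contour is $\pi_y(\theta)=\uPi_y(\{\theta\})$. It is {\em possibilistic} if $\uPi_y(A)=\sup_{\theta\in A}\pi_y(\theta)$ for all $y$ and $A$, with $\sup\varnothing=0$. I state Martin's definitions in terms of the rejected set $A=H^c$.

\begin{defn}
An IM is {\em valid} if $\uP\{\uPi_Y(A)<\alpha,\,\Theta\in A\}\le\alpha$ for all $A\subseteq\TT$ and $\alpha\in(0,1)$. It is {\em strongly valid} if $\uP\{\pi_Y(\Theta)<\alpha\}\le\alpha$ for all $\alpha\in(0,1)$.
\end{defn}

Strong validity implies validity. It says that $\{\theta:\pi_Y(\theta)\ge\alpha\}$ is a $1-\alpha$ confidence region relative to the model.

When $\lP$ is conglomerable over the slices $\{y\}\times\TT$, the generalized Bayes IM $\uG_y$ is coherent with $\lP$ \citep[Theorem~6.8.2]{walley1991}. I need only the following consequence \citep[Sec.~6.3.5]{walley1991}, which is also the basis of Martin's proof:
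\begin{equation}\label{eq:gb}
\lP\bigl[1(Y\in D)\{\uG_Y(A)-1(\Theta\in A)\}\bigr]\ge0,\qquad D\subseteq\YY,\ A\subseteq\TT.
\end{equation}

\section{Invulnerability}\label{S:inv}

When $\uPi_y(A)<\alpha$, the statistician will accept $\alpha$ in return for paying $1(\Theta\in A)$. The first property below is that of \citet{martin2023}. The second is that of \citet{martin2026}, renamed to keep the two apart. The third is introduced here.

\begin{defn}
An IM is {\em invulnerable} if, for all $A\subseteq\TT$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:inv}
\lP\bigl[\{\alpha-1(\Theta\in A)\}\,1\{\uPi_Y(A)<\alpha\}\bigr]\ge0.
\end{equation}
It is {\em selection-invulnerable} if $\uP(\Theta\in A_Y)\le\alpha$ whenever $\alpha\in(0,1)$ and $\uPi_y(A_y)<\alpha$ for all $y$. It is {\em strongly invulnerable} if, for all $A\subseteq\TT$ and $\alpha\in(0,1)$,
\begin{equation}\label{eq:sinv}
\lP\bigl[\{\alpha-1(\pi_Y(\Theta)<\alpha)\}\,1\{\uPi_Y(A)<\alpha\}\bigr]\ge0.
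\end{equation}
\end{defn}

In \eqref{eq:sinv} the scrutinizer uses $A$ only to decide when to play, and wins if {\em any} true hypothesis has been rejected. The gamble in \eqref{eq:sinv} is no larger than that in \eqref{eq:inv}, so strong invulnerability implies invulnerability. With $A=\varnothing$ it gives strong validity, which implies selection-invulnerability by monotonicity of $\uPi_y$. That in turn implies validity: take $A_y=A$ if $\uPi_y(A)<\alpha$, and $A_y=\varnothing$ otherwise.

Validity already limits the statistician's losses in \eqref{eq:inv}. What it lacks is a guaranteed income to pay for them. The idea is to arrange a single event on which every bet the scrutinizer could ever place is actually placed and is won by the statistician.

\begin{defn}\label{d:anchor}
An {\em anchor} for an IM consists of a function $\kappa:\TT\to[0,\infty]$, whose {\em core} $K=\{\kappa=\infty\}$ is non-empty, and a number $\lambda$ with $0<\lambda\le\lP(G)$. Here $\kappa(A)=\sup_{\theta\in A}\kappa(\theta)$ and
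\[
G=\{(y,\theta):\theta\in K,\ \uPi_y(A)\le\kappa(A)\text{ for all }A\subseteq\TT\}.
\]
With $g(t)=t/(\lambda+t)$ and $g(\infty)=1$, the {\em anchored IM} is
\begin{equation}\label{eq:anchor}
\uPi^\star_y(A)=g\bigl(\max\{\uPi_y(A),\kappa(A)\}\bigr).
\end{equation}
\end{defn}

The simplest anchors are {\em flat}: $\kappa$ equals a small constant $\tau$ outside $K$. Then $G=\{\Theta\in K,\,\uPi_Y(K^c)\le\tau\}$ is the event that $K$ is true and the IM recognizes this.

\begin{prop}[anchoring gives invulnerability]\label{p:anchor}
For any coherent model, IM and anchor, \eqref{eq:anchor} defines an IM, which is possibilistic if the original IM is. Moreover:
\begin{itemize}
\item[(a)] If the original IM is valid, then the anchored IM is invulnerable.
\item[(b)] If the original IM is strongly valid, then the anchored IM is strongly invulnerable.
\item[(c)] If the original IM is valid and \eqref{eq:gb} holds, then every IM satisfying $\min(\uPi_y^\star,\uG_y)\le\uPi_y'\le\uPi_y^\star$ for all $y$ is invulnerable.
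\end{itemize}
\end{prop}

\begin{proof}
To check coherence, fix $y$, a non-empty $A$, and $k\in K$. For $a\in A$ and a finitely additive probability $\nu\le\uPi_y$, define the probabilities
\[
\mu_a=g(\kappa(a))\,\delta_a+\{1-g(\kappa(a))\}\,\delta_k,
\qquad
\mu_\nu=\frac{\nu(\cdot\cap A)+\lambda\delta_k}{\nu(A)+\lambda},
\]
where $\delta$ denotes a point mass. If $k\in B$, then $\uPi_y^\star(B)=1$. If $k\notin B$, then
\[
\mu_a(B)\le g(\kappa(B))\quad\text{and}\quad
\mu_\nu(B)\le g(\nu(B\cap A))\le g(\uPi_y(B)).
\]
So all these probabilities are dominated by $\uPi_y^\star$. Since $\mu_a(A)\ge g(\kappa(a))$ and $\mu_\nu(A)\ge g(\nu(A))$, their supremum at $A$ is $\uPi_y^\star(A)$. Hence $\uPi_y^\star$ is an upper envelope of probabilities. Possibilistic form is preserved because $g$ is continuous and increasing.

(a) Fix $A$ and $\alpha$, and put $t=\lambda\alpha/(1-\alpha)$. For any set $B$, we have $\uPi_y^\star(B)<\alpha$ if and only if both $\uPi_y(B)<t$ and $\kappa(B)<t$. Let $f$ be the gamble in \eqref{eq:inv} for the anchored IM. If $\kappa(A)\ge t$, then $f=0$.

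Suppose then that $\kappa(A)<t$, so that $A\cap K=\varnothing$. On $G$ we have $\uPi_y(A)\le\kappa(A)<t$ and $\theta\notin A$, and therefore $f=\alpha$. Also, $f\ge-(1-\alpha)$ everywhere, and $f$ can be negative only on $L=\{\uPi_y(A)<t,\,\theta\in A\}$. Validity gives $\uP(L)\le t$, a bound that is trivial if $t\ge1$. Thus $f\ge\alpha1_G-(1-\alpha)1_L$, and
\[
\lP(f)\ge\alpha\lP(G)-(1-\alpha)\uP(L)\ge\alpha\lambda-(1-\alpha)t=0.
\]

(b) Now let $f$ be the gamble in \eqref{eq:sinv} for the anchored IM. Again $f=0$ if $\kappa(A)\ge t$. Otherwise $f=\alpha$ on $G$, because $\pi_y^\star=1$ on $K$. Here $f$ can be negative only on $L=\{\pi_y(\theta)<t\}$, and strong validity gives $\uP(L)\le t$. The same display applies.

(c) The set $\{y:\uPi'_y(A)<\alpha\}$ is the disjoint union of $\{y:\uPi_y^\star(A)<\alpha\}$ and a set $D$ on which $\uG_y(A)<\alpha$. The gamble in \eqref{eq:inv} splits into two corresponding terms. The first has non-negative lower prevision by (a), and the second by \eqref{eq:gb}. Superadditivity completes the proof.
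\end{proof}

With $\kappa\equiv\infty$ and $\lambda=1$, the anchored IM is vacuous and part~(c) is Martin's Proposition~1. Other anchors give informative IMs even where generalized Bayes is vacuous; see Section~\ref{SS:ill}. Parts (a) and (b) do not require conglomerability.

\section{Validity}\label{S:valid}

Anchoring has two costs: the core is never ruled out, and the odds elsewhere carry a factor $1/\lambda$. The results of this section show that these costs come from invulnerability itself. The first improves Martin's bound $\alpha$ whenever $\lQ(A^c)<1-\alpha$.

\begin{prop}[invulnerability implies a prior-weighted validity bound]\label{p:nec}
Under C1, every invulnerable IM satisfies, for all $A\subseteq\TT$ and $\alpha\in(0,1)$,
\[
\uP\{\uPi_Y(A)<\alpha,\,\Theta\in A\}\le\frac{\alpha}{1-\alpha}\,\lQ(A^c).
\]
\end{prop}

\begin{proof}
Let $r(\theta)=\prob_\theta\{\uPi_Y(A)<\alpha\}$. The functions $\alpha1_{A^c}$ and $-(1-\alpha)1_Ar$ are comonotone, since the first is constant on $A$ and both attain their maxima throughout $A^c$. By \eqref{eq:inv} and $r\le1$,
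\[
0\le\lQ\{(\alpha-1_A)r\}\le\lQ\{\alpha1_{A^c}-(1-\alpha)1_Ar\}
=\alpha\lQ(A^c)-(1-\alpha)\uQ(1_Ar).
\]
By C1, $\uQ(1_Ar)$ is the upper probability to be bounded.
\end{proof}

In particular, for any hypothesis $H$ and any $\theta\notin H$,
\begin{equation}\label{eq:point}
\uQ(\{\theta\})\,\prob_\theta\{\lPi_Y(H)>1-\alpha\}\le\frac{\alpha}{1-\alpha}\,\lQ(H).
\end{equation}
Suppose the prior is possibilistic and the $\prob_\theta$ are mutually absolutely continuous. Then a measurable invulnerable IM almost surely gives no support to a hypothesis with $\lQ(H)=0$. So some positive lower prior probability is indispensable.

Next I pass from one hypothesis to all of them at once. Fix any $K\subseteq\TT$ and a pseudometric $d$ on $\TT$. Write $A^\eps=\{\theta:d(\theta,a)\le\eps\text{ for some }a\in A\}$, and define
\begin{align*}
\omega(\eps)&=\sup_{A\subseteq\TT}\{\uQ(A^\eps)-\uQ(A)\},\\
\xi(\eps,\eta)&=\sup_{\theta\in\TT}\prob_\theta\bigl[\uPi_Y(\{\vartheta\notin K:d(\vartheta,\theta)>\eps\})>\eta\bigr].
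\end{align*}
The first measures the continuity of the prior. The second measures the IM's failure to concentrate on $K$ together with a neighborhood of the truth.

\begin{prop}[invulnerability limits non-coverage]\label{p:unif}
Assume C1, and let $\eps>0$, $\eta\ge0$ and $0<\alpha<1-\eta$. Every invulnerable IM satisfies
\[
\uP\{\pi_Y(\Theta)<\alpha,\,\Theta\notin K\}\le
\frac{\alpha+\eta}{1-\alpha-\eta}\{\lQ(K)+\omega(\eps)\}+\omega(\eps)+\xi(\eps,\eta).
\]
For every valid IM, the left-hand side is at most $\alpha+\eta+\omega(\eps)+\xi(\eps,\eta)$.
\end{prop}

\begin{proof}
Let $e(\theta)=1(\theta\notin K)\,\prob_\theta\{\pi_Y(\theta)<\alpha\}$, so that the left-hand side is $\uQ(e)$. The plan is to find one hypothesis $S$ that captures nearly all of this error.

Fix an integer $m\ge1$ and put $E_j=\{\theta\notin K:e(\theta)\ge1-j/m\}$ for $j=1,\dots,m$. Call a set separated if its distinct points are more than $\eps$ apart. Start from $S_0=\varnothing$ and, by Zorn's lemma, extend $S_{j-1}$ to a maximal separated subset $S_j$ of $E_j$. Let $S=S_m$.

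Given $\theta\notin K$, take the least $j$ with $\theta\in E_j$. By maximality, some $s\in S_j$ has $d(s,\theta)\le\eps$, and this point satisfies $e(s)\ge1-j/m\ge e(\theta)-1/m$. Hence
\[
K^c\subseteq S^\eps\quad\text{and}\quad\{e>v+1/m\}\subseteq\{e1_S>v\}^\eps\ \text{ for }v\ge0.
\]
By the definition of $\omega$, and integrating the second relation over $v$,
\begin{equation}\label{eq:net}
\lQ(S^c)\le\lQ(K)+\omega(\eps)\quad\text{and}\quad\uQ(e)\le\uQ(e1_S)+\omega(\eps)+1/m.
\end{equation}

For $s\in S$, subadditivity gives $\uPi_y(S)\le\pi_y(s)+\uPi_y(S\setminus\{s\})$. Every point of $S\setminus\{s\}$ is outside $K$ and more than $\eps$ from $s$. Therefore $e(s)\le\prob_s\{\uPi_Y(S)<\alpha+\eta\}+\xi(\eps,\eta)$, and so
\[
\uQ(e1_S)\le\uP\{\uPi_Y(S)<\alpha+\eta,\,\Theta\in S\}+\xi(\eps,\eta).
\]
Bound the first term on the right by Proposition~\ref{p:nec} or by validity, apply \eqref{eq:net}, and let $m\to\infty$.
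\end{proof}

The second bound bears on the conjecture in \citet[Sec.~4]{martin2026} that selection-invulnerability implies strong validity. Take $K=\varnothing$. For a vacuous prior, the choice $d\equiv0$ gives $\omega=\xi=0$, and the conjecture holds. For a sequence of IMs satisfying C2--C3 below, it holds in the limit: $\limsup_n\uP_n\{\pi_{n,Y}(\Theta)<\alpha\}\le\alpha$.

In general it is false, even for possibilistic priors. Let $\TT=\{0,1,2\}$ have prior contour $(1,1,\frac12)$. Let $Y$ equal $a,b,c$ with probabilities $\frac14,\frac14,\frac12$ under every $\theta$. Let $\uPi_a$ be the envelope of the probabilities $\mu$ with $\mu(1),\mu(2)\le\frac14$, let $\uPi_b$ be the envelope of those with $\mu(2)\le\frac14$, and let $\uPi_c$ be vacuous. For a selection at level $\alpha$, put $e_\theta=\prob_\theta(\theta\in A_Y)$. Then $e_0=0$ and
\[
\uP(\Theta\in A_Y)=\tfrac12e_1+\tfrac12\max(e_1,e_2).
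\]
This is zero if $\alpha\le\frac14$, and it never exceeds $\frac12$. If $\frac14<\alpha\le\frac12$, then $A_a$ has at most one point. So $(e_1,e_2)$ is bounded by $(\frac14,\frac14)$ or by $(0,\frac12)$, and the display is at most $\frac14$. Thus the IM is selection-invulnerable. However, the event $\{\pi_Y(\Theta)<0.3\}$ has $(e_1,e_2)=(\frac14,\frac12)$, so its upper probability is $\frac38>0.3$.

\section{Striking the balance}\label{S:balance}

\subsection{What invulnerable IMs can achieve}

Consider a sequence of models satisfying C1 with a common prior, indexed for instance by the sample size $n$. Let $\uPi_n$ be IMs for these models, and fix $K\subseteq\TT$. Assume that, for some pseudometric $d$:
\begin{itemize}
\item[C2.] $\omega(\eps)\to0$ as $\eps\to0$.
\item[C3.] $\xi_n(\eps,\eta)\to0$ as $n\to\infty$, for all $\eps,\eta>0$.
\end{itemize}
Condition C3 is uniform consistency, except that the IM need not rule out any part of $K$. Condition C2 holds for a possibilistic prior whenever $q$ is uniformly continuous with respect to $d$, as it always is for $d(\theta,\vartheta)=|q(\theta)-q(\vartheta)|$.

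Condition C2 also holds for a belief function with finitely many focal sets, nested or not. Take $d=0$ for points belonging to the same focal sets, and $d=1$ otherwise. In $\RR^p$, condition C3 then follows from ordinary uniform consistency if $K$ contains all points within some fixed distance of the boundaries of the focal sets.

Say that a sequence $\uPi'_n$ {\em matches} $\uPi_n$ outside $K$ if there are constants $\Delta_n\to0$ with
\[
\uPi'_{n,y}(A)\le\uPi_{n,y}(A)+\Delta_n\quad\text{for all $y$ and all $A\subseteq K^c$}.
\]
That is, $\uPi'_n$ is asymptotically at least as informative about everything outside $K$.

\begin{prop}[characterization of attainable precision]\label{p:char}
Assume C1--C3 and $\lambda:=\lQ(K)>0$. The following are equivalent.
\begin{itemize}
\item[(i)] Some sequence of invulnerable IMs matches $\uPi_n$ outside $K$.
\item[(ii)] For every $\alpha\in(0,1)$,
\[
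\limsup_{n\to\infty}\uP_n\{\pi_{n,Y}(\Theta)<\alpha,\,\Theta\notin K\}\le\frac{\lambda\alpha}{1-\alpha}.
\]
\item[(iii)] Some sequence obtained by anchoring strongly valid possibilistic IMs matches $\uPi_n$ outside $K$.
\end{itemize}
The IMs in (iii) are possibilistic and strongly invulnerable for every $n$.
\end{prop}

\begin{proof}
Proposition~\ref{p:anchor} gives the last sentence, and hence (iii)$\Rightarrow$(i).

(i)$\Rightarrow$(ii). The matching sequence inherits C3. Fix $\eps>0$ and a small $\eta>0$. For large $n$ and $\theta\notin K$, the inequality $\pi_{n,y}(\theta)<\alpha$ implies $\pi'_{n,y}(\theta)<\alpha+\eta$. By Proposition~\ref{p:unif}, the limit superior in (ii) is at most
\[
\frac{\alpha+2\eta}{1-\alpha-2\eta}\{\lambda+\omega(\eps)\}+\omega(\eps).
\]
Now let $\eps,\eta\to0$.

(ii)$\Rightarrow$(iii). Write $\od(x)=x/(1-x)\in[0,\infty]$, and let
\[
F_n(t)=\uP_n\{\lambda\od(\pi_{n,Y}(\Theta))<t,\,\Theta\notin K\}.
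\]
Condition (ii) says that $\limsup_nF_n(t)\le t$ for each $t>0$. Each $F_n$ is non-decreasing with $F_n(0)=0$. Comparison on a finite grid therefore shows that the non-negative numbers $a_n=\sup_{0\le t\le1}\{F_n(t)-t\}$ tend to zero. Define a possibilistic IM by the contour
\[
\rho_{n,y}(\theta)=
\begin{cases}1,&\theta\in K,\\ \min\{1,\lambda\od(\pi_{n,y}(\theta))+a_n\},&\theta\notin K.\end{cases}
\]
For $t\in(0,1)$, the upper probability of $\{\rho_{n,Y}(\Theta)<t\}$ is zero if $t\le a_n$, and is $F_n(t-a_n)\le t$ otherwise. So this IM is strongly valid.

By C3 and a diagonal argument, there are positive $\eta_n\to0$ with $\xi_n(\eta_n,\eta_n)\le\eta_n$ for large $n$. Suppose $\theta\notin(K^c)^{\eta_n}$. Then $\theta\in K$ and every point of $K^c$ is more than $\eta_n$ from $\theta$, so
\[
\prob_{n,\theta}\{\uPi_{n,Y}(K^c)\le\eta_n\}\ge1-\eta_n.
\]
On this event, $\rho_{n,Y}\le\tau_n:=\lambda\od(\eta_n)+a_n$ throughout $K^c$. The set of such $\theta$ has lower prior probability at least $\lambda-\omega(\eta_n)$. So, for large $n$, the core $K$, the constant $\tau_n$ and the number
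\[
\lambda_n=(1-\eta_n)\{\lambda-\omega(\eta_n)\}
\]
form a flat anchor for $\rho_n$. For the finitely many remaining $n$, use $\kappa\equiv\infty$.

For large $n$ and $A\subseteq K^c$, the anchored IM satisfies
\[
\od(\uPi^\star_{n,y}(A))\le(\lambda/\lambda_n)\od(\uPi_{n,y}(A))+\tau_n/\lambda_n.
\]
The inverse $h(x)=x/(1+x)$ of the odds function obeys $h(cx+b)\le h(x)+(c-1)+b$ for $c\ge1$ and $b\ge0$. Matching follows, with $\Delta_n=\lambda/\lambda_n-1+\tau_n/\lambda_n\to0$.
\end{proof}

So, under these conditions, anchoring matches every invulnerable IM, whatever its form. Possibilistic form and strong invulnerability cost nothing further in the limit. The price of invulnerability is the change of level from $\alpha$ to $\lambda\alpha/(1-\alpha)$. If the prior gives $K$ lower probability at least $1-\alpha$, this requires no asymptotic reduction in the error rate allowed to the $1-\alpha$ region outside $K$.

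\subsection{The best contraction rate}

The core can shrink as data accumulate, at the expense of a smaller $\lambda$. To find the best trade-off, let $Y=\theta+n^{-1/2}Z$ under $\prob_\theta$, with $Z$ standard normal in $\RR^p$. Let the prior be possibilistic, with a continuous, positive contour satisfying
\[
c_1\min(|\theta|^\gamma,1)\le1-q(\theta)\le c_2|\theta|^\gamma
\]
for some $c_1,c_2,\gamma>0$. An example is $q(\theta)=\exp(-|\theta|^\gamma)$. By \eqref{eq:point}, any supported hypothesis must contain a neighborhood of the origin. The natural target is therefore the union of open balls
\[
H_n(\theta)=B(0,r_n)\cup B(\theta,r_n),\qquad r_n=\sqrt{c\,n^{-1}\log n},\quad c>0.
\]

\begin{prop}[exact contraction rate]\label{p:rate}
In this model:
\begin{itemize}
\item[(a)] There is a sequence of possibilistic, strongly invulnerable IMs such that, for every $c>\gamma$, $\lPi_{n,Y}(H_n(\theta))\to1$ in $\prob_\theta$-probability, uniformly in $\theta$.
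\item[(b)] For every sequence of invulnerable IMs that are measurable in $y$, every $c<\gamma$ and every $\theta$, $\lPi_{n,Y}(H_n(\theta))\to0$ in $\prob_\theta$-probability.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $\Psi(x)=\prob(|Z|\ge x)$, so that $\log\Psi(x)\sim-x^2/2$ as $x\to\infty$. The possibilistic IM with contour $\pi_y(\vartheta)=\Psi(\sqrt n|y-\vartheta|)$ is strongly valid, because $\pi_Y(\theta)$ is uniform under $\prob_\theta$. Take the core $K=B(0,n^{-1/2})$, and put $\kappa(\vartheta)=\Psi(\sqrt n|\vartheta|-2)$ outside $K$.

If $\theta\in K$ and $|Z|\le1$, then $|Y|\le2n^{-1/2}$, and hence $\pi_Y\le\kappa$. Since $\lQ(K)\ge c_1n^{-\gamma/2}$, we obtain an anchor with $\lambda_n=c_1n^{-\gamma/2}\prob(|Z|\le1)$. Proposition~\ref{p:anchor}(b) applies. For large $n$, on the event $|Z|\le(\log n)^{1/4}$,
\[
\uPi^\star_{n,Y}(H_n(\theta)^c)\le\lambda_n^{-1}\Psi\bigl(\sqrt{c\log n}-(\log n)^{1/4}\bigr)=n^{(\gamma-c)/2+o(1)}.
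\]
The probability of this event tends to one. Neither it nor the bound depends on $\theta$.

(b) Fix $\alpha\in(0,1)$ and let $R_n=\{y:\lPi_{n,y}(H_n(\theta))>1-\alpha\}$. Choose a unit vector $u$ with $\theta=|\theta|u$. Neither $-r_nu$ nor $\theta_n=\theta+r_nu$ lies in $H_n(\theta)$. The first point gives $\lQ(H_n(\theta))\le1-q(-r_nu)\le c_2r_n^\gamma$. Since $q(\theta_n)\to q(\theta)>0$, applying \eqref{eq:point} at the second gives $\prob_{\theta_n}(R_n)\le Cr_n^\gamma$ for a constant $C$. By the Neyman--Pearson lemma, for large $n$,
\[
\prob_\theta(R_n)\le\Phi\bigl(\sqrt n\,r_n+\Phi^{-1}(Cr_n^\gamma)\bigr)
=\Phi\bigl(\{\sqrt c-\sqrt\gamma+o(1)\}\sqrt{\log n}\bigr)\to0,
\]
where $\Phi$ is the standard normal distribution function. Since $\alpha$ was arbitrary, the claim follows.
\end{proof}

The threshold $c=\gamma$ does not depend on the dimension. Generalized Bayes, as defined in \citet{martin2023}, is vacuous here. Even the envelope of the ordinary density-based posteriors fails to contract when $\theta\ne0$. To see this, take any $\vartheta$ with $|\vartheta-\theta|<|\theta|$. The prior $q(\vartheta)\delta_\vartheta+\{1-q(\vartheta)\}\delta_0$ is dominated by $\uQ$, and its posterior mass at $\vartheta$ tends to one under $\prob_\theta$. So every point of the fixed ball $B(\theta,|\theta|)$ remains fully plausible in the limit.

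\subsection{Comparison with Dempster's rule}

Martin's compromise combines a possibilistic prior with a random-set IM whose contour satisfies $\prob_\theta\{\pi_Y^{\rm vac}(\theta)<t\}\le t$ for all $\theta$ and $t>0$. When the denominator is positive, Dempster's rule gives
\[
\uPi_y^{\rm D}(A)=\frac{\int_0^1\uPi_y^{\rm vac}(A\cap\{q>u\})\,du}{\int_0^1\uPi_y^{\rm vac}(\{q>u\})\,du}.
\]
Proposition~4 of \citet{martin2023} asserts that this IM is valid when the prior has finitely many nested focal sets. Its proof replaces $T'\cap H\cap T$ by $H\cap T$, which is not justified when the focal set $T'$ is smaller than $T$. The correct bound is the function familiar from Fisher's combination of two $p$-values.

\begin{prop}[exact error bound for Dempster's rule]\label{p:dempster}
For all $A\subseteq\TT$ and $\alpha\in(0,1)$,
\[
\uP\{\uPi_Y^{\rm D}(A)<\alpha,\,\Theta\in A\}\le\uP\{\pi_Y^{\rm D}(\Theta)<\alpha\}\le\alpha\{1+\log(1/\alpha)\}.
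\]
Let $\prob_\theta=\mathsf N(\theta,1)$, and let $\uPi^{\rm vac}$ be possibilistic with contour $2\Phi(-|y-\theta|)$. Then the supremum of the left-hand side, over $A$ and over priors with finitely many nested focal sets, equals the right-hand side.
\end{prop}

\begin{proof}
The first inequality is monotonicity. Since $\pi_y^{\rm D}\ge q\,\pi_y^{\rm vac}$, the function $e(\theta)=\prob_\theta\{\pi_Y^{\rm D}(\theta)<\alpha\}$ satisfies $qe\le\alpha$. Hence $\uQ(e>v)\le\min(1,\alpha/v)$. Integrating over $v\in(0,1)$ gives the second inequality.

For sharpness, let $A=\{x_1,\dots,x_N\}$ with $x_j=jM$. Put $q(x_j)=j/N$, and $q=1$ outside $A$. The focal sets are cofinite, so the denominator is one and
\[
\uPi_y^{\rm D}(A)\le\sum_{i=1}^N(i/N)\,\pi_y^{\rm vac}(x_i).
\]
Under $\prob_{x_j}$, the $j$th term is uniform on $(0,j/N)$, and the others tend to zero in probability as $M\to\infty$. The uniform distribution on $A$ is dominated by $\uQ$, because a subset with largest index $j$ has at most $j$ points. Therefore
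\[
\liminf_{M\to\infty}\uP\{\uPi_Y^{\rm D}(A)<\alpha,\,\Theta\in A\}\ge\frac1N\sum_{j=1}^N\min(1,\alpha N/j).
\]
This Riemann sum tends to $\alpha\{1+\log(1/\alpha)\}$ as $N\to\infty$.
\end{proof}

\subsection{Illustration}\label{SS:ill}

Let $\prob_\theta=\mathsf N(\theta,1/n)$, with prior contour $1$ on $(-\infty,7]$ and $0.1$ on $(7,\infty)$. For $n=1$ this is the example in \citet{martin2023}, where generalized Bayes is vacuous.

Dempster's rule is invalid in that example too. Take $A=\{a,b\}$ and the compatible prior $0.9\,\delta_a+0.1\,\delta_b$, and let $a\to-\infty$ and $b\downarrow7$. With $\prob_a$-probability tending to one, $\uPi_Y^{\rm D}(A)$ equals the uniform variable $\pi_Y^{\rm vac}(a)$. For fixed $y\ne7$, put $s=\pi_y^{\rm vac}(7)<1$. Then the limit of $\uPi_y^{\rm D}(A)$ is at most $0.1s/(0.1+0.9s)<0.1$, so $\prob_b\{\uPi_Y^{\rm D}(A)<0.1\}\to1$. The error probability at level $0.1$ thus tends to $0.9\times0.1+0.1=0.19$.

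For an anchored solution, start from the possibilistic IM with contour
\[
\pi_y(\theta)=\begin{cases}1,&\theta\le7,\\0.2\,\Phi(-\sqrt n|y-\theta|),&\theta>7.\end{cases}
\]
It is strongly valid, since $\uP\{\pi_Y(\Theta)<\alpha\}=0.1\min(1,10\alpha)\le\alpha$. Take the core $K=(-\infty,7]$, and for $\theta>7$ put $\kappa(\theta)=\sup\{\pi_y(\theta):y\le7+2/\sqrt n\}$. The event $G$ contains $\{\Theta\le7,\,Y\le7+2/\sqrt n\}$, so we may take $\lambda=0.9\,\Phi(2)\approx0.88$. With constants rounded, the 95\% regions are
\begin{align*}
\text{before anchoring:}&\quad(-\infty,7]\cup[\,y\pm0.67/\sqrt n\,],\\
\text{after anchoring:}&\quad(-\infty,7+2.73/\sqrt n\,]\cup[\,y\pm0.73/\sqrt n\,].
\end{align*}
The anchored IM is possibilistic, strongly valid and invulnerable for every $n$, and it learns at the usual $n^{-1/2}$ rate outside $K$. The generalized Bayes region is the whole line.

\section{Conclusion}

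Invulnerability does not require the conservatism of generalized Bayes. Any valid IM can be anchored, and a strongly valid one is then protected against both of Martin's scrutinizers in finite samples. Under C1--C3, no invulnerable IM does asymptotically better outside the core, and the attainable non-coverage probability is exactly $\lambda\alpha/(1-\alpha)$. With a shrinking core, anchoring attains the best possible rate and constant in the normal mean problem.

The optimality claims have limits. They are asymptotic, and I have not characterized the best invulnerable IMs at a fixed sample size. Also, C2 with the Euclidean metric excludes priors that have a precise continuous component. For such priors the envelope of the Bayes posteriors can itself contract, and may rule out parts of a core that anchoring retains. The best way to combine the two approaches in that setting remains open.

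\end{document}
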